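# BOUNDING THE L₁ ERROR OF A KERNEL DENSITY ESTIMATE WITH ASYMPTOTICALLY MINIMAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\dots$ be i.i.d. with unknown density $f$ on $\mathbb R^d$, and let $N_w$ be the least sample size at which a kernel estimate, with the best bandwidth for $f$, has Mean Integrated Absolute Error (MIAE) at most $w$. For smooth univariate densities with light tails, Kundu and Martinsek (1997) gave a stopping rule that tracks an upper bound for the MIAE. We construct a stopping rule, with a data driven bandwidth, that tracks the MIAE itself. We impose mild conditions on the kernel and assume of $f$ only that $N_{w/2}=O(N_w)$ as $w\to0$. The sample size is then asymptotic to $N_w$ and the $L_1$ error to $w$, almost surely and in mean, and the MIAE is at most $w$ for all small $w$. The assumption on $f$ allows jumps and heavy tails. It is necessary and sufficient for the existence of an asymptotically optimal procedure based on the given kernel, even one that knows $f$. Under the conditions of Kundu and Martinsek, the new rule needs asymptotically at most $2/\pi$ times as many observations as theirs.

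*Key words and phrases:* Density estimation, mean integrated absolute error, stopping rule, oracle sample size, extrapolation.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are drawn independently from an unknown density $f$ on $\mathbb R^d$. Fix a kernel $K$, write $K_h(x)=h^{-d}K(x/h)$, and consider the estimate

$$\hat f_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).\tag{1.1}$$

Throughout, $\|\cdot\|$ is the $L_1$ norm. The Integrated Absolute Error is $J(n,h)=\|\hat f_{n,h}-f\|$, and the MIAE is $R(n,h)=EJ(n,h)$. Put

$$R_n=\inf_{h>0}R(n,h),\qquad N_w=\min\{n\ge1:R_n\le w\}.\tag{1.2}$$

Thus $N_w$ is the sample size needed for accuracy $w$ by an oracle who chooses the bandwidth knowing $f$. We ask when a stopping rule can do as well.

Martinsek (1992) used stopping rules to bound the mean integrated squared error, and Efromovich (1995) studied sequential estimation with assigned quadratic risk. The closest work on the $L_1$ problem, and the strongest known to us, is that of Kundu and Martinsek (1997). They take $d=1$ and a symmetric, compactly supported density $K$ with $K$ and $K''$ of bounded variation. They assume that $f''$ is bounded and Lipschitz and that $\theta_1=\int\sqrt f$ and $\theta_2=\int|f''|$ are finite. Their bandwidth is $h_n=cn^{-1/5}$ with $c$ fixed in advance, and their target is

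$$n_w^*=\Big\lceil\big\{(\alpha\theta_1c^{-1/2}+\beta\theta_2c^2/2)/w\big\}^{5/2}\Big\rceil,\qquad\alpha^2=\int K^2,\quad\beta=\int x^2K.\tag{1.3}$$

Their Theorem 2.1 gives a stopping rule $T$ with $T/n_w^*\to1$ and $\limsup J(T,h_T)/w\le1$ almost surely, together with the corresponding statements for expectations. The number $n_w^*$ comes from an upper bound of Devroye and Győrfi (1985), and it is substantially larger than $N_w$. For their fully sequential rule with a data driven bandwidth, they left the error bounds open.

For a fixed sample size, Hall and Wand (1988) and Devroye (1989) studied $L_1$ optimal and nearly optimal bandwidths under smoothness and tail conditions. Devroye and Lugosi (1996) came within a factor of three of $R_n$ for all densities. These results do not say when to stop.

Our only assumption on $f$ is the doubling condition

$$N_{w/2}=O(N_w)\qquad\text{as }w\to0.\tag{1.4}$$

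It is similar in spirit to the self-similarity and polished tail conditions of Giné and Nickl (2010) and Szabó *et al.* (2015). Under (1.4), and conditions (2.1) and (2.2) on the kernel, we replace $n_w^*$ by $N_w$, replace the upper limits by limits, and choose the bandwidth from the data. We also show that no asymptotically optimal procedure exists when (1.4) fails. Hence one rule is optimal at every density at which any procedure based on (1.1) is optimal.

Several ideas are borrowed. Judging an estimate by its distance from a better one underlies Devroye's (1989) double kernel method. Our pilot bandwidth is chosen by the method of Goldenshluger and Lepski (2011). The better estimate is based on more observations than we have, so its distance from (1.1) must be predicted. We predict it by adding noise and extrapolating, as in Cook and Stefanski (1994). Prediction beyond the observed sample goes back to Good and Toulmin (1956). Logarithmic gains in effective sample size were found for species counts by Orlitsky *et al.* (2016), and for $L_1$ functionals by Lepski *et al.* (1999) and Jiao *et al.* (2018).

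Section 2 describes a sequential and a multistage procedure, states and proves their properties, and verifies (1.4) for broad classes of densities. Section 3 treats optimality.

## 2. Bounding the L₁ error with the oracle sample size

The kernel $K$ is bounded and integrable, with $\int K=1$. It may take negative values. Put $\kappa=\|K\|\ge1$, and let $\varphi_G$ denote the Fourier transform of $G$.

CONDITIONS. For some $C_K<\infty$, $r>0$ and $\omega\in\mathbb R^d$,

$$\|K_a-K\|\le C_K|\log a|\quad\text{for all }a>0,\tag{2.1}$$

$$\liminf_{t\downarrow0}t^{-r}|1-\varphi_K(t\omega)|>0.\tag{2.2}$$

*Remark.* Condition (2.1) holds for the normal kernel and for compactly supported kernels of bounded variation. Condition (2.2) holds with $r=2$ for every probability density, by Fatou's lemma. It also holds for every compactly supported kernel, because $t\mapsto\varphi_K(t\omega)$ is then analytic and nonconstant for $\omega\ne0$. All kernels allowed by Kundu and Martinsek are therefore included.

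### 2.1 *Sequential procedure*

From $X_1,\dots,X_n$ we shall construct, for $p=n$ and for somewhat larger $p$, an estimate $\hat R_n(p)$ of $R_p$ and a bandwidth $\hat h_n(p)$. For $0<w<1/3$ put $n_0=\lceil1/w\rceil$, let $b_n=1/\log\log n$, and define

$$T_w=\text{first }n\ge n_0\text{ such that }(1+b_n)\hat R_n(n)\le w.\tag{2.3}$$

Estimate $f$ by (1.1) with sample size $T_w$ and bandwidth $\hat h_{T_w}(T_w)$, and let $J_w$ be the resulting $L_1$ error.

*Choice of $\hat R_n$ and $\hat h_n$.* Set

$$\ell=\ell_n=\lceil(\log n)^{1/3}\rceil,\qquad m=\ell n,\qquad\sigma=4\ell,\qquad k=\ell^2,$$

$$s_j=\sigma\Big(1+\frac jk\Big),\qquad a_j=\prod_{0\le i\le k,\ i\ne j}\frac{s_i}{s_i-s_j},\qquad0\le j\le k.\tag{2.4}$$

The $a_j$ are the Lagrange weights for extrapolating from the points $s_j$ to $0$. For bounded integrable functions $G,H$ and integers $n\le p\le m$, let

$$\Delta(p,G,H)=E\Big\|\frac1p\sum_{i=1}^pG(\cdot-X_i)-\frac1m\sum_{i=p+1}^{p+m}H(\cdot-X_i)\Big\|.$$

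To estimate this quantity, fix $s\ge0$ and take the following auxiliary variables, independent of each other and of the data. Let $L$ and $L'$ be Poisson with means $p/(1+s)$ and $m/(1+s)$. Let $W_1,W_2,\dots$ be geometric on $\{1,2,\dots\}$ with mean $1+s$. Define

$$S_s=\frac1p\sum_{i=1}^LW_iG(\cdot-X_i)-\frac1m\sum_{i=L+1}^{L+L'}W_iH(\cdot-X_i),$$

$$\hat\Delta(p,G,H)=\sum_{j=0}^ka_jE^*\big[\|S_{s_j}\|\,1\{L+L'\le n\}\big],\tag{2.5}$$

where $E^*$ integrates over the auxiliary variables only. This is a nonrandomized function of $X_1,\dots,X_n$.

Let $\mathcal H_n=\{e^{i/n}:i\in\mathbb Z,\ |i|\le2n\log n\}$. For $g,g'\in\mathcal H_n$ put

$$\hat U(g)=\hat\Delta(m,K_g,K_g),\qquad\hat Q(g,g')=\hat\Delta(m,K_g*K_{g'},K_{g'}).$$

The pilot bandwidth $\hat g$ is the smallest minimizer over $\mathcal H_n$ of

$$\hat A(g)=\hat U(g)+\max_{g'\in\mathcal H_n}\{\hat Q(g,g')-2\hat U(g')\}.\tag{2.6}$$

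Finally, for $n\le p\le m$, set

$$\hat R_n(p)=\min_{h\in\mathcal H_n}\hat\Delta(p,K_h,K_{\hat g}),\tag{2.7}$$

and let $\hat h_n(p)$ be the smallest minimizer.

**THEOREM 2.1.** *Assume* (2.1) *and* (2.2), *and let $f$ be any density satisfying* (1.4). *Then, as $w\to0$, for every $1\le q<\infty$,*

$$T_w/N_w\to1\quad\text{a.s. and in }L^q,\tag{2.8}$$

$$J_w/w\to1\quad\text{a.s. and in }L^q.\tag{2.9}$$

*Moreover, there is a $c>0$ such that, for all sufficiently small $w$,*

$$EJ_w\le w\qquad\text{and}\qquad P(J_w>w)\le\exp(-w^{-c}).\tag{2.10}$$

*Remark.* By (2.10), the prescribed bound itself is eventually met, which is stronger than a bound on the upper limit. The rule does not use the constant in (1.4). The results are pointwise in $f$, and the constants in the extrapolation step are large, so we make no claim about moderate sample sizes.

### 2.2 *Multistage procedure*

Since $\hat R_n(p)$ predicts the error at future sample sizes, it need not be recomputed after each observation. Start from $n_0$ and put $n_{i+1}=n_i\lceil\ell_{n_i}^{1/2}\rceil$. With $n_i$ observations in hand, look for the least integer $p$ such that

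$$n_i\le p<n_{i+1}\qquad\text{and}\qquad(1+b_p)\hat R_{n_i}(p)\le w.\tag{2.11}$$

If there is one, complete the sample to size $T_w'=p$, stop, and use the bandwidth $\hat h_{n_i}(p)$. Otherwise increase the sample to size $n_{i+1}$ and repeat. Let $J_w'$ be the final $L_1$ error.

**THEOREM 2.2.** *Under the assumptions of Theorem* 2.1, *statements* (2.8)–(2.10) *hold for $T'_w$ and $J'_w$. The number of stages is $O(\log(1/w)/\log\log(1/w))$, almost surely and in mean.*

### 2.3 *Proofs of Theorems* 2.1 *and* 2.2

Conditions (2.1) and (2.2) are in force from now on. Condition (1.4) is not used before Lemma 2.7. The positive constants $c,C$, and the meaning of "large $n$", may depend on $K$ and $f$. Write

$$B(h)=\|K_h*f-f\|,\qquad V(n,h)=E\|\hat f_{n,h}-K_h*f\|,\qquad\Lambda(y)=\int\min(f,\sqrt{yf}).$$

The triangle inequality and Jensen's inequality give

$$B(h)\le R(n,h)\le B(h)+V(n,h),\qquad V(n,h)\le2R(n,h).\tag{2.12}$$

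We use McDiarmid's (1989) inequality, as Devroye (1991) did for the $L_1$ error. It states that if a function $Z$ of $n$ independent variables changes by at most $D$ when any one of them is altered, then $P(|Z-EZ|>t)\le2\exp\{-2t^2/(nD^2)\}$.

**LEMMA 2.1.** *Let $\gamma=r/(2r+d)<1/2$. Then $R_n\to0$ and, for all positive integers $n$ and $j$,*

$$0\le R_n-R_{n+1}\le\frac{2\kappa}{n+1},\qquad R_n\le3jR_{jn},\qquad R_n\ge cn^{-\gamma}.\tag{2.13}$$

*Also, for all $h>0$,*

$$B(h)\ge c\min(1,h)^r,\qquad V(n,h)\ge c\Lambda\big(1/(nh^d)\big)-\kappa n^{-1/2}.\tag{2.14}$$

PROOF. By Jensen's inequality, $R(n,h)$ is nonincreasing in $n$ and $nV(n,h)$ is nondecreasing. The latter fact and (2.12) give $R(n,h)\le(1+2j)R(jn,h)$. Also $\|\hat f_{n+1,h}-\hat f_{n,h}\|\le2\kappa/(n+1)$. This proves the first two parts of (2.13). The law of large numbers in $L_1$ gives $R(n,h)\to B(h)$ for fixed $h$, and $B(h)\to0$ as $h\to0$. Hence $R_n\to0$.

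Choose $t_0>0$ such that $|\varphi_f(t\omega)|\ge1/2$ and $|1-\varphi_K(t\omega)|\ge ct^r$ for $0<t\le t_0$. Taking $t=t_0/\max(1,h)$ in

$$B(h)\ge|\varphi_f(t\omega)|\,|1-\varphi_K(ht\omega)|$$

gives the first part of (2.14).

For the second part, put $y=1/(nh^d)$, let $L$ be Poisson with mean $n$ and independent of the data, and set

$$Z(x)=n^{-1}\sum_{i\le L}K_h(x-X_i)-K_h*f(x).$$

Then $E\|Z\|\le V(n,h)+\kappa E|L-n|/n\le V(n,h)+\kappa n^{-1/2}$. The variable $Z(x)$ has mean zero and variance $\alpha^2yf_1(x)$, where $f_1=(K^2/\alpha^2)_h*f$. Its fourth cumulant is at most $(\|K\|_\infty y)^2$ times its variance. By Hölder's inequality, where $f_1>0$,

$$E|Z|\ge\frac{(EZ^2)^{3/2}}{(EZ^4)^{1/2}}\ge\frac{\alpha^2yf_1}{(3\alpha^2yf_1+\|K\|_\infty^2y^2)^{1/2}}\ge c\min(f_1,\sqrt{yf_1}).$$

The function $t\mapsto\min(t,\sqrt{yt})$ is concave, and $f_1$ is an average of translates of $f$. Jensen's inequality therefore gives $E\|Z\|\ge c\Lambda(y)$, which proves (2.14).

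Finally, $\Lambda(y)\ge\Lambda(1)\min(1,\sqrt y)$. Use the first bound in (2.14) when $h\ge n^{-1/(2r+d)}$ and the second otherwise. This gives $R_n\ge cn^{-\gamma}$ for large $n$, and then for all $n$ by monotonicity. ∎

Fix $\gamma'\in(\gamma,1/2)$ and put $u_n=n^{-\gamma'}$. By (2.13), with $m=n\ell_n$,

$$u_n=o(R_m).\tag{2.15}$$

**LEMMA 2.2.** *For large $n$ and $n\le p\le m$,*

$$\min_{h\in\mathcal H_n}R(p,h)\le R_p+C_K/n.\tag{2.16}$$

*For large $n$, with probability at least $1-\exp(-n^c)$, we have for all such $p$*

$$\max_{h\in\mathcal H_n}|J(p,h)-R(p,h)|\le u_n,\qquad\inf_{h>0}J(p,h)\ge R_p-2u_n.\tag{2.17}$$

PROOF. There are constants $c_1,C_1>0$ such that, whatever the sample,

$$J(p,h)\ge1/2\qquad\text{if }ph^d\le c_1\text{ or }h\ge C_1.\tag{2.18}$$

To see this, choose $t$ with $\int_{|x|>t}|K|\le1/4$. Outside the union of the balls of radius $th$ about the observations, $|\hat f_{p,h}|$ has integral at most $1/4$. This union has volume at most $Cph^d$, so its $f$-mass is at most $1/4$ when $ph^d$ is small. For large $h$, use $|\hat f_{p,h}|\le\|K\|_\infty h^{-d}$ on a fixed ball of $f$-mass at least $3/4$.

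For large $n$, (2.18) covers every $h\notin[n^{-2},n^2]$, while $R_p<1/2$. By (2.1), every $h\in[n^{-2},n^2]$ has a neighbor $h'\in\mathcal H_n$ with $|J(p,h)-J(p,h')|\le C_K/n$. This proves (2.16), and shows that the second part of (2.17) follows from the first. The first follows from McDiarmid's inequality with $D=2\kappa/p$ and a union bound over $O(n^3)$ pairs $(p,h)$. ∎

The next lemma justifies (2.5). It bounds a relative error, and the bound does not depend on the distribution involved. This is why no smoothness or tail condition is needed.

**LEMMA 2.3.** *Let $\sigma\ge1$, let $k$ be a positive integer, and define $s_j,a_j$ by* (2.4). *Let $\nu$ be a finite measure on $\mathbb R$ with $\int|y|\,d\nu<\infty$. For $s\ge0$ put $Y_s=\sum_iW_iy_i$, where the $y_i$ are the points of a Poisson process with intensity $\nu/(1+s)$ and the $W_i$ are independent geometric variables on $\{1,2,\dots\}$ with mean $1+s$, independent of the process. Then $\sum_j|a_j|\le8^k$ and*

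$$\Big|\sum_ja_jE|Y_{s_j}|-E|Y_0|\Big|\le\varepsilon E|Y_0|,\qquad\varepsilon=4000\,\sigma^3e^{-k/(9\sigma)}.\tag{2.19}$$

PROOF. The first claim follows from $|a_j|=\binom{2k}k\binom kj\,k/(k+j)$.

Fix $t>0$ and put $v=v(y)=1-e^{ity}$. The geometric law satisfies $1-Ee^{ityW}=(1+s)v/(1+sv)$. Hence

$$Ee^{itY_s}=e^{-\Psi(s)},\qquad\Psi(z)=\int\frac v{1+zv}\,d\nu.$$

Since $|v|^2=2\operatorname{Re}v$, we have $\operatorname{Re}(1/v)=1/2$ whenever $v\ne0$. The integrand equals $1/(v^{-1}+z)$ there. So $\Psi$ is analytic on $\operatorname{Re}z>-1/2$ and has nonnegative real part.

Let $\Gamma$ be the circle $|z-2\sigma|=2\sigma+1/4$. On $\Gamma$ we have $\operatorname{Re}z\ge-1/4$ and $1/4\le|z|\le5\sigma$. Therefore

$$\Big|\frac v{1+zv}\Big|\le4,\qquad\Big|\frac1{1+zv}\Big|=\Big|1-\frac{zv}{1+zv}\Big|\le21\sigma.$$

With $\lambda=\operatorname{Re}\Psi(0)=\frac12\int|v|^2d\nu$, it follows that

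$$|\Psi(z)-\Psi(0)|=\Big|z\int\frac{v^2}{1+zv}\,d\nu\Big|\le210\sigma^2\lambda.$$

Put $F(z)=e^{-\Psi(z)}-e^{-\Psi(0)}$. Because $\operatorname{Re}\Psi\ge0$, on $\Gamma$ we get

$$|F(z)|\le\min(2,210\sigma^2\lambda)\le420\sigma^2(1-e^{-\lambda})\le420\sigma^2\big(1-\operatorname{Re}e^{-\Psi(0)}\big).\tag{2.20}$$

The residue theorem gives Hermite's formula

$$F(0)-\sum_ja_jF(s_j)=\frac1{2\pi i}\oint_\Gamma\frac{F(z)}z\prod_{j=0}^k\frac{-s_j}{z-s_j}\,dz.$$

On $\Gamma$ we have $|z-s_j|\ge s_j+1/4$. Each factor of the product thus has modulus at most $8\sigma/(8\sigma+1)\le e^{-1/(9\sigma)}$. The right side is consequently at most $9\sigma e^{-k/(9\sigma)}\max_\Gamma|F|$ in modulus. Since $F(0)=0$ and $\sum a_j=1$, (2.20) yields

$$\Big|\sum_ja_jEe^{itY_{s_j}}-Ee^{itY_0}\Big|\le\varepsilon\,(1-E\cos tY_0).$$

Take real parts and integrate in $t$, using $E|Y|=(2/\pi)\int_0^\infty(1-E\cos tY)\,t^{-2}dt$. ∎

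Let $\varepsilon_n$ be the value of $\varepsilon$ for $\sigma=4\ell$ and $k=\ell^2$. Then

$$\ell_n\varepsilon_n\to0,\qquad8^k=n^{o(1)}.\tag{2.21}$$

**LEMMA 2.4.** *For large $n$, with probability at least $1-\exp(-n^c)$,*

$$|\hat\Delta(p,G,H)-\Delta(p,G,H)|\le\varepsilon_n\Delta(p,G,H)+u_n\tag{2.22}$$

*simultaneously for all $n\le p\le m$ and all pairs $(G,H)=(K_g,K_{g'})$ or $(K_g*K_{g'},K_{g'})$ with $g,g'\in\mathcal H_n$.*

PROOF. Fix one triple, and note that $\|G\|,\|H\|\le\kappa^2$. For each $x$, the variable $S_s(x)$ has the law of $Y_s$ in Lemma 2.3, with

$$\nu=p\cdot\operatorname{Law}\{G(x-X_1)/p\}+m\cdot\operatorname{Law}\{-H(x-X_1)/m\}.$$

Integrating (2.19) over $x$ gives

$$\Big|\sum_ja_jE\|S_{s_j}\|-E\|S_0\|\Big|\le\varepsilon_nE\|S_0\|.$$

When $s=0$ all $W_i$ equal $1$. Replacing the two Poisson sample sizes by their means shows that $|E\|S_0\|-\Delta|\le2\kappa^2n^{-1/2}$.

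When $s=s_j$ we have $4\ell\le1+s\le9\ell$, so $L+L'$ is Poisson with mean $\mu\le n/2$. Hence

$$E\big[(L+L')1\{L+L'>n\}\big]=\mu P(L+L'\ge n)\le n2^{-n}e^{n/2}\le ne^{-n/6}.$$

The indicators in (2.5) therefore change the expectation by at most $8^k\cdot9\ell\kappa^2e^{-n/6}$. Altogether, $|E\hat\Delta-\Delta|\le\varepsilon_n\Delta+u_n/2$ for large $n$, uniformly in the triple.

Altering one observation changes $\hat\Delta$ by at most $8^k\cdot18\ell\kappa^2/n=n^{-1+o(1)}$. By McDiarmid's inequality,

$$P(|\hat\Delta-E\hat\Delta|>u_n/2)\le2\exp(-n^{1-2\gamma'-o(1)}).$$

A union bound over $O(n^4)$ triples completes the proof. ∎

Let $\mathcal E_n$ be the event that all the inequalities (2.17) and (2.22) hold. After decreasing $c$, we have $P(\mathcal E_n^c)\le\exp(-n^c)$ for large $n$.

**LEMMA 2.5.** *For large $n$, on $\mathcal E_n$, and for all $n\le p\le m$,*

$$|\hat R_n(p)-R_p|\le40\kappa R_m,\qquad|J(p,\hat h_n(p))-R_p|\le40\kappa R_m.\tag{2.23}$$

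PROOF. Let $U$ and $Q$ be defined like $\hat U$ and $\hat Q$, with $\Delta$ in place of $\hat\Delta$. The triangle inequality and Jensen's inequality give

$$V(m,g)\le U(g)\le2R(m,g),\qquad Q(g,g')\le\kappa R(m,g)+U(g'),$$

$$Q(g,g')\ge\|K_{g'}*(K_g*f-f)\|\ge B(g)-2\kappa B(g').$$

For the last step, $K_g*f-f$ differs from its convolution with $K_{g'}$ by $K_g*D-D$, where $D=f-K_{g'}*f$.

For large $n$, (2.22) implies $\frac23\Delta-u_n\le\hat\Delta\le\frac43\Delta+u_n$. Let $g_0$ minimize $R(m,\cdot)$ over $\mathcal H_n$. Substitute these bounds in (2.6), taking $g'=g_0$ for the lower bound. For every $g\in\mathcal H_n$ we obtain

$$\tfrac23R(m,g)-7\kappa R(m,g_0)-4u_n\le\hat A(g)\le4\kappa R(m,g)+4u_n.$$

Since $\hat A(\hat g)\le\hat A(g_0)$, relations (2.15) and (2.16) give

$$R(m,\hat g)\le17\kappa R(m,g_0)+12u_n\le18\kappa R_m.$$

Here and below, the nonrandom function $R$ is evaluated at a random argument.

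For all $g$ and $h$ we have $|\Delta(p,K_h,K_g)-R(p,h)|\le R(m,g)$. Since (2.22) holds simultaneously on the grid,

$$|\hat\Delta(p,K_h,K_{\hat g})-R(p,h)|\le\varepsilon_nR(p,h)+19\kappa R_m,\qquad h\in\mathcal H_n.$$

Writing $\hat h=\hat h_n(p)$ and using (2.16), we find

$$(1-\varepsilon_n)R(p,\hat h)-19\kappa R_m\le\hat R_n(p)\le(1+\varepsilon_n)(R_p+C_K/n)+19\kappa R_m.$$

Now $R(p,\hat h)\ge R_p$, and $\varepsilon_nR_p\le3\ell\varepsilon_nR_m=o(R_m)$ by (2.13) and (2.21). Hence $|\hat R_n(p)-R_p|\le20\kappa R_m$ and $0\le R(p,\hat h)-R_p\le39\kappa R_m$. Apply (2.17) and (2.15). ∎

An accurate estimate of $R_n$ does not by itself locate $N_w$, because $R_n$ might be nearly constant between $n$ and $2n$, say. The next two lemmas show that (1.4) excludes this.

**LEMMA 2.6.** *For each positive integer $j$ there is a constant $C_j\ge1$ with the following property. If $\xi_1,\xi_2,\dots$ are i.i.d. integrable real variables and $e_i=E|\xi_1+\dots+\xi_i|/i$, then*

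$$e_1-e_j\le\tfrac14e_1+C_j(e_j-e_{j+2}).\tag{2.24}$$

PROOF. For $x\in\mathbb R^{j+2}$, let $\bar x$ be the mean of all coordinates, and let $\bar x_I$ be the mean of those in $I$. Define

$$\Phi(x)=\binom{j+2}j^{-1}\sum_{|I|=j}|\bar x_I|-|\bar x|.$$

This function is continuous and nonnegative. It is positive whenever two of the $\bar x_I$ have strictly opposite signs. Moreover $E\Phi(\xi_1,\dots,\xi_{j+2})=e_j-e_{j+2}$.

Suppose that no $C_j$ exists. After scaling, there is a sequence of laws with $e_1=1$, $e_1-e_j>1/4$ and $e_j-e_{j+2}\to0$. The sequence is tight, so we may assume that it converges weakly to a law $\mu$. By Fatou's lemma for weak convergence, $\int\Phi\,d\mu^{j+2}=0$. Thus $\Phi$ vanishes on $(\operatorname{supp}\mu)^{j+2}$.

Suppose that the support contains points $a>0>b$. Let $i\in\{0,\dots,j-1\}$ be the largest integer with $ia+(j-i)b<0$. Form a vector from $i+2$ copies of $a$ and $j-i$ copies of $b$. A $j$-subset with $i$ copies of $a$ has negative mean, and one with $\min(i+2,j)$ copies has positive mean. So $\Phi>0$ at this vector, which is impossible.

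Hence $\mu$ is concentrated on $[0,\infty)$ or on $(-\infty,0]$. Along the sequence it follows that

$$E\min(\xi_1^+,\xi_2^-)=\int_0^\infty P(\xi_1>t)P(\xi_1<-t)\,dt\to0,$$

since the integrand tends to zero and is bounded by $\min(1,t^{-2})$. But then

$$e_1-e_j=\frac2jE\min\Big(\sum_{i\le j}\xi_i^+,\sum_{i\le j}\xi_i^-\Big)\le2(j-1)E\min(\xi_1^+,\xi_2^-)\to0,$$

a contradiction. ∎

**LEMMA 2.7.** *Condition* (1.4) *holds if and only if, for some integer $M\ge2$,*

$$R_{Mn}\le R_n/2\qquad\text{for all large }n.\tag{2.25}$$

*In that case $N_v/N_w\to1$ whenever $w\to0$ and $v/w\to1$.*

PROOF. If $N_{w/2}\le MN_w$ for small $w$, take $w=R_n$ to get (2.25). Conversely, take $n=N_w$ in (2.25).

Assume (2.25) and fix $j\ge M$. Divide the observations into blocks of size $n$. Let $\xi_i$ be the kernel estimate at $x$ from the $i$-th block, minus $f(x)$. Integrating (2.24) over $x$ gives

$$\tfrac34R(n,h)+C_jR((j+2)n,h)\le(1+C_j)R(jn,h).$$

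Take the infimum over $h$ and use $R_n\ge2R_{jn}$. For large $n$ this gives

$$R_{(j+2)n}\le\eta_jR_{jn},\qquad\eta_j=1-1/(2C_j)<1.$$

With $n=\lceil N_w/j\rceil$ we conclude that $N_{\eta_jw}\le(1+2/j+o(1))N_w$. Since $j$ is arbitrarily large and $N_w$ is monotone, the last claim follows. ∎

PROOF OF THEOREMS 2.1 AND 2.2. We treat both procedures together, writing $T$ and $J$ for the final sample size and error. For $p\ge n_0$, let $n(p)$ be the number of observations used to decide about sample size $p$. Thus $n(p)=p$ in (2.3), and $n(p)=n_i$ in (2.11). In both cases $T$ is the least $p\ge n_0$ with $(1+b_p)\hat R_{n(p)}(p)\le w$.

Put $m(p)=n(p)\ell_{n(p)}$. For small $w$ and all $p\ge n_0$,

$$n(p)\ge\max(n_0,\sqrt p),\qquad m(p)/p\ge c(\log p)^{1/6}.$$

Iterating (2.25) gives $R_{p'}\le2(p/p')^aR_p$ for large $p$ and all $p'\ge p$, where $a=\log2/\log M$. Hence $N_w\le w^{-C}$ for small $w$, and

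$$R_{m(p)}/R_p\le C(\log p)^{-a/6}=o(b_p).$$

By Lemma 2.5, for small $w$ and every $p\ge n_0$, on $\mathcal E_{n(p)}$ we have

$$|\hat R_{n(p)}(p)-R_p|\le b_pR_p/8,\qquad|J(p,\hat h_{n(p)}(p))-R_p|\le b_pR_p/8.\tag{2.26}$$

Put $v=w/(1+2b_{n_0})$. Lemma 2.7 gives $N_v/N_w\to1$. By (2.13), $N_v\ge N_w\ge cw^{-1/\gamma}$, so $N_v\ge n_0$ for small $w$ and $1/N_v=o(w)$.

Under (2.26), the stopping inequality fails when $R_p>w$ and holds when $R_p\le v$. In particular,

$$P(T>p)\le P(\mathcal E_{n(p)}^c)\le\exp(-p^c)\qquad\text{for }p\ge N_v.\tag{2.27}$$

Let $\Omega_w=\bigcap_{n\ge n_0}\mathcal E_n$. Then $P(\Omega_w^c)\le\exp(-w^{-c})$ for small $w$. As $w\downarrow0$, these events increase to an event of probability one. On $\Omega_w$,

$$N_w\le T\le N_v.\tag{2.28}$$

On the same event, (2.26) and the stopping inequality give

$$J\le\frac{(1+b_T/8)\,w}{(1+b_T)(1-b_T/8)}\le(1-b_T/2)w\le(1-b_{N_v}/2)w.\tag{2.29}$$

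Since $R_{N_v-1}>v$, relations (2.26) and (2.13) also give

$$J\ge(1-b_{n_0})R_{N_v}\ge(1-b_{n_0})(v-2\kappa/N_v)=(1-o(1))w.\tag{2.30}$$

The outer bounds in (2.28)–(2.30) are nonrandom. They prove the almost sure statements and the probability bound in (2.10).

It remains to control expectations on $\Omega_w^c$. By (2.27),

$$E\big[(T/N_w)^q1_{\Omega_w^c}\big]\le(N_v/N_w)^qP(\Omega_w^c)+\sum_{p\ge N_v}(p+1)^qe^{-p^c}\to0.$$

Since $J\le1+\kappa$ always, $E[(J/w)^q1_{\Omega_w^c}]\to0$ as well. This proves convergence in $L^q$. Next, $N_v\le w^{-C}$ implies $b_{N_v}\ge c/\log\log(1/w)$. So, for small $w$,

$$EJ\le(1-b_{N_v}/2)w+(1+\kappa)\exp(-w^{-c})\le w.$$

Finally, $n_{i+1}/n_i\ge(\log(1/w))^{1/6}$. The number of stages is therefore at most $2+6\log T_w'/\log\log(1/w)$. Its order follows from (2.28) and from $E\log T'_w\le\log ET_w'=O(\log(1/w))$. ∎

### 2.4 *Densities satisfying the doubling condition*

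For nonnegative kernels, (1.4) can be checked by examining the bias and the tails separately. Say that a positive function $\phi$ *decays regularly* if, for some $\rho\in(0,1)$, we have $\phi(\rho t)\le\phi(t)/2$ for all small $t$. Every function of exact order $t^a\log^b(1/t)$ with $a>0$ has this property.

**THEOREM 2.3.** *Let $K$ be a bounded probability density satisfying* (2.1).

(i) *If $B$ and $\Lambda$ decay regularly, then* (1.4) *holds.*

(ii) *Let $d=1$, and let $K$ be symmetric with finite variance. Suppose that $f$ has an absolutely continuous derivative and that $\theta_1,\theta_2<\infty$. Then* (1.4) *holds and, for every choice of $c$ in* (1.3),

$$\limsup_{w\to0}\frac{T_w}{n_w^*}\le\frac2\pi\quad\text{a.s.},\qquad\limsup_{w\to0}\frac{ET_w}{n_w^*}\le\frac2\pi.\tag{2.31}$$

PROOF. Put $y=1/(nh^d)$ and $\psi(t)=\min\{2t,(\|K\|_\infty yt)^{1/2}\}$. The function $\psi$ is Lipschitz with constant $2$. Bounding a mean absolute deviation by twice the mean and by the standard deviation, we get

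$$E|\hat f_{n,h}-K_h*f|\le\psi(K_h*f)\le\psi(f)+2|K_h*f-f|.\tag{2.32}$$

Combine this with (2.12), (2.14) and $n^{-1/2}=o(R_n)$. For large $n$ and all $h>0$,

$$c\{B(h)+\Lambda(y)\}\le R(n,h)\le C\{B(h)+\Lambda(y)\}.\tag{2.33}$$

(i) Choose $h_n$ with $R(n,h_n)\le2R_n$. By (2.33) and the lower bounds for $B$ and $\Lambda$ in the proof of Lemma 2.1, $h_n\to0$ and $nh_n^d\to\infty$. Let $\rho_1,\rho_2$ be the constants of regular decay for $B,\Lambda$. Given $j$, take an integer $M\ge(\rho_1^d\rho_2)^{-j}$. Since $\Lambda$ is nondecreasing, (2.33) gives

$$R_{Mn}\le R(Mn,\rho_1^jh_n)\le C2^{-j}R_n$$

for large $n$, with $C$ independent of $j$. A large $j$ gives (2.25).

(ii) Taylor's formula with integral remainder gives $h^{-2}(K_h*f-f)\to\beta f''/2$ in $L_1$. Monotone convergence gives $\Lambda(y)/\sqrt y\to\theta_1$. So (i) applies.

Let $h=tn^{-1/5}$ with $t>0$ fixed. The central limit theorem and the convergence of the variances give, at each $x$,

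$$\sqrt{nh}\,E|\hat f_{n,h}(x)-K_h*f(x)|\to\sqrt{2/\pi}\,\alpha\sqrt{f(x)}.$$

By (2.32), the left side is bounded by $(\|K\|_\infty f)^{1/2}+2t^{5/2}h^{-2}|K_h*f-f|$, which converges in $L_1$. We may therefore integrate the limit. By (2.12),

$$\limsup_nn^{2/5}R_n\le\min_{t>0}\Big\{\sqrt{\frac2\pi}\,\frac{\alpha\theta_1}{\sqrt t}+\frac{\beta\theta_2t^2}2\Big\}=\Big(\frac2\pi\Big)^{2/5}\min_{t>0}\Big\{\frac{\alpha\theta_1}{\sqrt t}+\frac{\beta\theta_2t^2}2\Big\}.$$

Hence $\limsup N_w/n_w^*\le2/\pi$, and (2.31) follows from (2.8). ∎

*Remark.* Part (ii) covers every case of Theorem 2.1 of Kundu and Martinsek. The factor $\sqrt{2/\pi}$ in its proof is familiar for compactly supported densities; see Devroye and Győrfi (1985).

Part (i) reaches much further. Let $K$ be as in (ii). Then $B(h)\asymp h^2$ if $f$ is absolutely continuous and $f'$ has bounded variation, by Taylor's formula and (2.14). Also $B(h)\asymp h$ if $f$ has bounded variation and a jump; the lower bound follows by rescaling at the jump and applying Fatou's lemma. Direct integration gives $\Lambda(y)\asymp\sqrt y\log(1/y)$ for tails of order $|x|^{-2}$, and $\Lambda(y)\asymp y^{a/(1+a)}$ for tails of order $|x|^{-1-a}$ with $0<a<1$. Thus Theorems 2.1 and 2.2 apply to the uniform, exponential, Laplace, Cauchy and Pareto densities. None of these meets the conditions of Kundu and Martinsek.

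## 3. Optimality among all sample sizes and data driven bandwidths

The oracle in (1.2) uses a nonrandom sample size and bandwidth. We now allow both to be random.

A *procedure* is any family $(\tau_w,h_w)$ of random positive integers and random bandwidths. It may depend on $f$, on the whole data sequence, and on further randomization. It is *valid at $f$* if

$$P\{J(\tau_w,h_w)>(1+\delta)w\}\to0\qquad\text{as }w\to0,\text{ for every }\delta>0.\tag{3.1}$$

This is weaker than the almost sure bound obtained by Kundu and Martinsek. A valid procedure is *asymptotically optimal at $f$* if, for every valid $(\tau_w',h_w')$ and every $\delta>0$, we have $E\tau_w\le(1+\delta)E\tau_w'$ for all small $w$.

**THEOREM 3.1.** *Assume* (2.1) *and* (2.2). *For every density $f$ on $\mathbb R^d$, the following are equivalent.*

(i) *Some procedure, possibly depending on $f$, is asymptotically optimal at $f$.*

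(ii) *$N_{w/2}=O(N_w)$ as $w\to0$.*

(iii) *The sequential procedure* (2.3) *is asymptotically optimal at $f$.*

(iv) *The multistage procedure* (2.11) *is asymptotically optimal at $f$.*

PROOF. We first show that, for every $f$ and every valid procedure,

$$P\{\tau_w\ge N_{(1+\delta)w}\}\to1\qquad\text{for every }\delta>0.\tag{3.2}$$

Fix $n$, and let $\mathcal Z$ be the set of samples $(x_1,\dots,x_n)$ with $\inf_hJ(n,h)=0$. By (2.18) and continuity, $\mathcal Z$ is closed, and on $\mathcal Z$ the infimum is attained. Suppose that $(x_i)$ and a translate $(x_i+a)$ both lie in $\mathcal Z$, with bandwidths $h$ and $h'$. The analytic function $t\mapsto\sum_je^{it\cdot x_j}$ is nonzero almost everywhere, so taking Fourier transforms gives $K_h=K_{h'}(\cdot-a)$. Comparing $L_2$ norms gives $h=h'$. Then $a=0$, since a nonzero integrable function cannot be periodic. By Fubini's theorem, $\mathcal Z$ is a null set.

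Thus $\inf_hJ(n,h)>0$ almost surely for each $n$, and (3.1) forces $\tau_w\to\infty$ in probability. By (2.15), (2.17) and the Borel–Cantelli lemma,

$$\liminf_{n\to\infty}\ \inf_{h>0}J(n,h)/R_n\ge1\qquad\text{a.s.}$$

Together with (3.1), this gives $P\{R_{\tau_w}\le(1+\delta)w\}\to1$, which is (3.2).

Assume (ii). By (3.2) and Lemma 2.7, every valid procedure has $\liminf E\tau_w/N_w\ge1$. Theorems 2.1 and 2.2 now give (iii) and (iv). Each of these implies (i).

Suppose finally that (ii) fails, and let $(\tau_w,h_w)$ be valid. Put $\rho_j=2^{1/j}$. For each $j$,

$$\limsup_{w\to0}N_{\rho_jw}/N_{\rho_j^2w}=\infty,$$

since otherwise $j$ iterations would give (ii). By (3.2), we can choose a strictly decreasing sequence $w_j\to0$ with

$$E\tau_{w_j}\ge\tfrac12N_{\rho_jw_j}\ge2N_{\rho_j^2w_j}.\tag{3.3}$$

Set $v(w)=\rho_j^2w_j$ if $w=w_j$, and $v(w)=w$ otherwise. Then $v(w)/w\to1$. Let $\tau_w'=N_{v(w)}$, and let $h_w'$ minimize $R(\tau_w',\cdot)$ over $\mathcal H_{\tau_w'}$. Lemma 2.2 and (2.15) give

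$$J(\tau_w',h_w')\le(1+o(1))R_{\tau_w'}\le(1+o(1))w\qquad\text{a.s.}$$

So this procedure is valid, and by (3.3) the procedure $(\tau_w,h_w)$ is not asymptotically optimal. Hence (i) fails. ∎

*Remark.* The comparison in Theorem 3.1 is among estimates of the form (1.1) with the given kernel. Other types of density estimate may need fewer observations.

## References

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models, *J. Amer. Statist. Assoc.*, **89**, 1314–1328.

Devroye, L. (1989). The double kernel method in density estimation, *Ann. Inst. H. Poincaré Probab. Statist.*, **25**, 533–580.

Devroye, L. (1991). Exponential inequalities in nonparametric estimation, *Nonparametric Functional Estimation and Related Topics* (ed. G. Roussas), 31–44, Kluwer.

Devroye, L. and Győrfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*, Wiley, New York.

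Devroye, L. and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates, *Ann. Statist.*, **24**, 2499–2512.

Efromovich, S. (1995). Sequential nonparametric estimation with assigned risk, *Ann. Statist.*, **23**, 1376–1392.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation, *Ann. Statist.*, **38**, 1122–1170.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *Ann. Statist.*, **39**, 1608–1632.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased, *Biometrika*, **43**, 45–63.

Hall, P. and Wand, M. P. (1988). Minimizing $L_1$ distance in nonparametric density estimation, *J. Multivariate Anal.*, **26**, 59–88.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance, *IEEE Trans. Inform. Theory*, **64**, 6672–6706.

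Kundu, S. and Martinsek, A. T. (1997). Bounding the $L_1$ distance in nonparametric density estimation, *Ann. Inst. Statist. Math.*, **49**, 57–78.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, 221–253.

Martinsek, A. T. (1992). Using stopping rules to bound the mean integrated squared error in density estimation, *Ann. Statist.*, **20**, 797–806.

McDiarmid, C. (1989). On the method of bounded differences, *Surveys in Combinatorics*, 148–188, Cambridge University Press.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species, *Proc. Natl. Acad. Sci. USA*, **113**, 13283–13288.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets, *Ann. Statist.*, **43**, 1391–1428.
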